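# The Capacity of Mangled Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan, Cesa-Bianchi, Lattanzi and Paudice showed how to recover clusters that are enclosed by arbitrary ellipsoids with margin $\gamma$. We ask how much this assumption rules out: how many points can be placed in $\mathbb R^d$ so that *every* clustering of them has margin $\gamma$? We prove that the answer is at most $V\cdot(d+1)$, where
$$V=\left(\frac{\sqrt{1+\gamma}+1}{\sqrt{1+\gamma}-1}\right)^2,$$
and that for fixed $\gamma$ Gaussian points attain $(V-o(1))d$. If only almost all subsets must have margin $\gamma$, the threshold moves to $(V+1)d$. The upper bounds come from a learning algorithm, a single determinant maximization, whose leave-one-out error is asymptotically optimal, including the constant. As an application, $k$ clusters can be recovered with expected error $\varepsilon$ from a number of same-cluster queries whose leading term is $O\big(\frac{1+\gamma}{\gamma^2}\cdot\frac{kd}{\varepsilon}\big)$. We prove a matching lower bound in high dimension.

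## 1 Introduction

In the active clustering model of Ashtiani et al. [1], a finite set $X\subset\mathbb R^d$ carries a hidden partition into $k$ clusters, and an oracle tells whether two points share a cluster. Bressan et al. [2] studied this model for *mangled* clusters. Each such cluster lies in an ellipsoid of its own, which can be dilated by a factor $\sqrt{1+\gamma}$ without capturing any other point. They showed that $O(\ln n)$ queries suffice for exact recovery, with an unavoidable factor exponential in $d$.

In high dimension one must therefore accept some errors. The relevant quantity is then the number of labels needed to generalize. The analysis of [2] takes this number from the VC dimension of ellipsoids, $(d^2+3d)/2$, and uses the margin only in a later cleaning step. The same holds for [4]. The classical margin bounds do not apply directly, because they need a known norm in which the data are bounded. Here the margin is measured in an unknown and possibly degenerate metric.

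This raises a basic question. **How large can a data set be if the margin assumption excludes none of its clusterings?** For halfspaces the corresponding answer is classical. One can realize all labelings of $d+1$ points, and almost all labelings of about $2d$ points [6].

We determine both thresholds for mangled clusters. Although an ellipsoid has about $d^2/2$ parameters, the thresholds are linear in $d$, with explicit constants. At $\gamma=1$, the margin used in the experiments of [2], they are asymptotically $(17+12\sqrt2)d$ and $(18+12\sqrt2)d$. The upper bounds follow from a short stability argument for a convex program. The lower bounds come from the spectral edge of a random matrix, and the two computations give the same constants.

## 2 Preliminaries and definitions

Throughout, $D=d+1$ and
$$\lambda=\sqrt{1+\gamma},\qquad \alpha=\frac{\lambda^2}{(\lambda-1)^2},\qquad \beta=\frac1{(\lambda-1)^2}.$$
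Then $V=(\sqrt\alpha+\sqrt\beta)^2$ and $V+1=2(\alpha+\beta)$. Both $V$ and $\alpha$ are $\Theta(1+\gamma^{-2})$, while $\beta=\Theta((1+\gamma)/\gamma^2)$. We write $|x|$ for the Euclidean norm and $P_T$ for the orthogonal projection onto a subspace $T$. For a positive semidefinite (PSD) matrix $W$, let $\|x\|_W=\sqrt{x^\top Wx}$.

**Definition 1** ([2]). A subset $C$ of a finite set $X\subset\mathbb R^d$ has *margin* $\gamma$ if there are a PSD matrix $W$ and a point $c$ such that $\|y-c\|_W>\lambda\|x-c\|_W$ whenever $x\in C$ and $y\in X\setminus C$. A clustering $\mathcal C=(C_1,\dots,C_k)$ has margin $\gamma$ if each $C_j$ does.

Clusters may be empty. If $C$ has margin $\gamma$ in $X$, then $C\cap Y$ has margin $\gamma$ in any $Y\subseteq X$.

**Definition 2.** The *capacity* $\mathrm{vc}(d,\gamma)$ is the largest size of a set $X\subset\mathbb R^d$ all of whose subsets have margin $\gamma$. Equivalently, all clusterings of $X$ have margin $\gamma$.

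Let $\bar x=(x,1)\in\mathbb R^D$. If $C$ has margin $\gamma$, there is a PSD matrix $Q^\star\in\mathbb R^{D\times D}$ with
$$\bar x^\top Q^\star\bar x\le1\quad(x\in C),\qquad \bar y^\top Q^\star\bar y>\lambda^2\quad(y\in X\setminus C).\tag{1}$$
Indeed, we can rescale $\|x-c\|_W^2$, or use a constant function if $C$ is $\emptyset$ or $X$.

A *sample* is a sequence $S=(x_1,\dots,x_m)$ of points of $X$, possibly with repetitions. Each is labeled *positive* if it lies in $C$ and *negative* otherwise. Deleting the $i$-th entry gives $S^{-i}$. As in [2], the error of an output clustering is
$$\Delta(\widehat{\mathcal C},\mathcal C)=\min_\sigma\frac1{2|X|}\sum_{j=1}^k|C_j\,\triangle\,\widehat C_{\sigma(j)}|,$$
where $\sigma$ ranges over the permutations of $[k]$.

## 3 Our contribution

Our main result determines the capacity.

**Theorem 1.**

1. For all $d$ and $\gamma$, $\mathrm{vc}(d,\gamma)\le VD$. For fixed $\gamma$, $\lim_{d\to\infty}\mathrm{vc}(d,\gamma)/d=V$.
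2. Let $\delta\in(0,1)$. In any set of $n\ge(1+\delta)(V+1)D$ points, at most a fraction $2^{-\Omega(\delta^3n)}$ of the subsets have margin $\gamma$. For fixed $\gamma,\delta$ and $d\to\infty$, there are sets of $\lfloor(1-\delta)(V+1)d\rfloor$ points in which a fraction $1-o(1)$ do.
3. For all $d$ and $\gamma$, $\mathrm{vc}(d,\gamma)=\Theta(\min\{d^2,\ d+d/\gamma^2\})$, with absolute constants.

The upper bounds are proved by a learning algorithm. It maps a sample $S$ to a random ellipsoid $E_S$, which we call the *half-margin separator*.

**Theorem 2.** Let $C$ have margin $\gamma$. For every sample $S$, the ellipsoid $E_S$ is consistent with $S$, and
$$\sum_{i\text{ positive}}\Pr(x_i\notin E_{S^{-i}})\le\alpha D,\qquad \sum_{i\text{ negative}}\Pr(x_i\in E_{S^{-i}})\le\beta D.$$
For fixed $\gamma$ and $d\to\infty$, every prediction rule makes at least $(\alpha+\beta-o(1))d$ expected leave-one-out mistakes on some sample with margin $\gamma$.

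Suppose that the $m$ sample points and a test point $x$ are drawn independently from any distribution on $X$. By exchangeability, Theorem 2 gives
$$\Pr(x\in C\setminus E_S)\le\frac{\alpha D}{m+1},\qquad \Pr(x\in E_S\setminus C)\le\frac{\beta D}{m+1}.\tag{2}$$
No assumption is made on the scale of the data or the conditioning of $W$.

Our last result concerns approximate recovery.

**Theorem 3.** Let $\varepsilon\le1/2$. On every instance with margin $\gamma$, the algorithm PEEL of Section 6 achieves $\mathbb E\,\Delta(\widehat{\mathcal C},\mathcal C)\le\varepsilon$, and its expected number of same-cluster queries is at most
$$\frac{8\beta kD}{\varepsilon}+O\Big(\alpha k^2D\ln^2\frac1\varepsilon\Big).$$
Conversely, let $k\ge2$, $\varepsilon\le10^{-3}$ and $d\ge d_0(\gamma,\varepsilon)$. Then every algorithm with this error guarantee makes $\Omega(\beta kd/\varepsilon)$ expected queries on some instance, with an absolute constant.

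The two bounds match once $k(1+\gamma)\,\varepsilon\ln^2(1/\varepsilon)\le1$. Some condition on $d$ is needed in the lower bound, since for fixed $d$ the cost of the algorithm of [2] grows only as $\ln(1/\varepsilon)$.

## 4 Related work

The algorithms of [2] and [3] pay a factor exponential in $d$, even for constant error. The algorithm of [4] avoids this factor by using an additional oracle. Passive learning based on the VC dimension of ellipsoids [5] uses on the order of $kd^2/\varepsilon$ labels.

Several known results suggest a capacity close to linear in $d$. Cheng, Hsieh and Yeh [7] bound by $O(d/\eta^2)$ the fat-shattering dimension, at additive scale $\eta$, of the forms $0\preceq W\preceq\mathrm{Id}$ on unit vectors. Definition 1 provides neither normalization. A random projection of $W^{1/2}$, in the manner of [8], does apply, but it loses logarithmic factors.

Spectral selection theorems come closer. The identity $\lambda=(\sqrt V+1)/(\sqrt V-1)$ has the form of the sparsification bound of Batson, Spielman and Srivastava [9]. Moreover, the constant in our upper bound on $\mathrm{vc}(d,\gamma)$ can also be extracted from a restricted invertibility theorem of Ravichandran [10, Theorem 1.7]. That route exhibits one subset without margin. It does not give a learner, a statement about most subsets, or a lower bound.

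Separation by concentric ellipsoids was studied algorithmically by Glineur [11]. Our convex program is that of information-theoretic metric learning [12], with the reference metric removed and with a specific choice of thresholds. Its analysis follows the classical plan for support vector machines [13, 14]: charge each leave-one-out mistake to a Lagrange multiplier, then bound the sum of the multipliers using the margin. The passage from leave-one-out error to (2) is standard [15]. To our knowledge, the resulting inequality and its sharpness are new.

Finally, an ellipsoid can be fitted exactly through about $d^2/4$ Gaussian points [16, 17]. That problem prescribes a single vector of values. Ours requires a multiplicative gap for exponentially many labelings at once.

## 5 Learning a single cluster

This section proves the upper bounds in Theorems 1 and 2. Fix a set $C$ with margin $\gamma$ and a sample $S$.

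**The half-margin separator.** The minimum-volume enclosing ellipsoid used in [2] ignores the negative samples. We keep them at a distance, but demand only the ratio $\lambda$ where (1) offers $\lambda^2$.

> **Algorithm 1:** HalfMargin$(S,\gamma)$
>
> 1. Let $H=\operatorname{span}\{\bar x_i: i\text{ positive}\}$.
> 2. Among the positive definite operators $Q$ on $H$, maximize $\ln\det Q$ subject to $\bar x_i^\top Q\bar x_i\le1$ for positive $i$, and $\bar x_i^\top Q\bar x_i\ge\lambda$ for negative $i$ with $\bar x_i\in H$.
> 3. Define the score $s_S(x)=1/(\bar x^\top Q\bar x)$ if $\bar x\in H$, and $s_S(x)=0$ otherwise.
> 4. Draw $\theta$ uniformly from $(1/\lambda,1]$ and return $E_S=\{x:s_S(x)\ge\theta\}$.

If there are no positives, then $s_S\equiv0$ and $E_S=\emptyset$. Otherwise the program is feasible: compress $Q^\star/\lambda$ to $H$ and add a small multiple of the identity. The feasible set is bounded, because the positives span $H$. By strict concavity there is a unique maximizer. The set $E_S$ is an ellipsoid in the affine hull of the positives, and it is consistent with $S$.

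Step 2 is a standard determinant maximization problem [18], and we treat it as solved exactly. An approximate solution is also adequate. If a feasible $\widetilde Q$ is within $\xi\le1$ of the optimum, then by first-order optimality the eigenvalues $\tau_l$ of $Q^{-1}\widetilde Q$ satisfy $\sum_l(\tau_l-1-\ln\tau_l)\le\xi$. All scores therefore change by a factor $1\pm O(\sqrt\xi)$.

**The multipliers.** Let $\sigma_i=+1$ for positive $i$ and $\sigma_i=-1$ for negative $i$. The constraints are affine, so there are multipliers $w_i\ge0$ with
$$Q^{-1}=\sum_i\sigma_iw_i\,\bar x_i\bar x_i^\top\quad\text{on }H.\tag{3}$$
Here $w_i=0$ unless constraint $i$ is present and tight. Let $\mu$ be the sum of the $w_i$ over the positives, and $\nu$ the sum over the negatives.

**Lemma 1.** $\mu\le\dfrac{\lambda D}{\lambda-1}$ and $\nu\le\dfrac{D}{\lambda(\lambda-1)}$.

*Proof.* Taking the trace of (3) against $Q$ gives $\mu-\lambda\nu=\dim H\le D$. Taking it against the compression of $Q^\star$ to $H$, and using (1), gives $0\le\mu-\lambda^2\nu$. Hence $(\lambda^2-\lambda)\nu\le D$, and $\mu\le D+\lambda\nu\le\lambda D/(\lambda-1)$. ∎

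**Removing one sample.** The central fact is that deleting a sample changes its own score by at most its multiplier.

**Lemma 2.** For every $i$, $\ |s_S(x_i)-s_{S^{-i}}(x_i)|\le w_i$.

*Proof.* Write $z=\bar x_i$. If $z\notin H$, both scores vanish. So assume $z\in H$, and let $q=z^\top Qz$.

Suppose first that deleting $i$ shrinks $H$. Then $i$ is positive and $s_{S^{-i}}(x_i)=0$. Take a nonzero $v\in H$ orthogonal to $\bar x_j$ for all other positive $j$. By (3) and Cauchy–Schwarz,
$$v^\top Q^{-1}v\le w_i\langle v,z\rangle^2\le w_i\,q\;v^\top Q^{-1}v.$$
Thus $w_i\ge1/q=s_S(x_i)$.

Now suppose that $H$ does not change. Let $P$ be the maximizer for $S^{-i}$, and let $p=z^\top Pz$. For $j\ne i$ with $w_j>0$, constraint $j$ is tight at $Q$ and satisfied at $P$. Hence $\sigma_jw_j\,\bar x_j^\top(P-Q)\bar x_j\le0$, and (3) gives
$$\operatorname{tr}\big(Q^{-1}(P-Q)\big)\le w_i|p-q|.$$
Since $Q$ is feasible for the program solved by $P$, first-order optimality gives
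$$\operatorname{tr}\big(P^{-1}(Q-P)\big)\le0.$$
Let $\tau_1,\tau_2,\dots>0$ be the eigenvalues of $Q^{-1}P$, and let $g(\tau)=\tau+1/\tau-2$. Adding the two inequalities yields
$$\sum_l g(\tau_l)\le w_i|p-q|.$$
The function $g$ is convex and nonnegative, and $p/q$ lies between the smallest and the largest $\tau_l$. Therefore
$$\frac{(p-q)^2}{pq}=g(p/q)\le w_i|p-q|,$$
which implies $|1/q-1/p|\le w_i$. ∎

*Proof of Theorem 2 (upper bounds).* The threshold $\theta$ has density $\lambda/(\lambda-1)$. Positives have $s_S(x_i)\ge1$, and negatives have $s_S(x_i)\le1/\lambda$. By Lemma 2, $E_{S^{-i}}$ therefore misclassifies $x_i$ with probability at most $w_i\lambda/(\lambda-1)$. Sum over each class and apply Lemma 1. ∎

The proof uses $D$ only as a bound on $\dim H$. Thus $d$ may be replaced by the dimension of the affine hull of $C$.

**From prediction to counting.** A rule that predicts well limits the number of possible labelings.

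*Proof of Theorem 1 (upper bounds).* (1) Suppose that all subsets of $X=\{x_1,\dots,x_n\}$ have margin $\gamma$. Make each point positive independently with probability $p$, and let $S$ be the whole labeled set. The quantity $\pi_i=\Pr_\theta(x_i\in E_{S^{-i}})$ is independent of the label of $x_i$. Taking expectations in Theorem 2 gives
$$p\sum_i\mathbb E(1-\pi_i)\le\alpha D,\qquad(1-p)\sum_i\mathbb E\pi_i\le\beta D.$$
Thus $n\le\alpha D/p+\beta D/(1-p)$. At $p=\lambda/(\lambda+1)$, the right-hand side equals $VD$.

(2) Let $\mathcal H$ be the family of subsets of $X$ with margin $\gamma$, and let $\kappa=(\alpha+\beta)D$. Draw $C$ uniformly from $\mathcal H$, and reveal the labels in a uniformly random order. By Theorem 2, the first $j-1$ labels predict the $j$-th with error probability at most $\kappa/j$. With $h_2$ the binary entropy, the chain rule and Fano's inequality give
$$\log_2|\mathcal H|\le\sum_{j=1}^nh_2\big(\min\{1/2,\ \kappa/j\}\big).$$
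If $n\ge2(1+\delta)\kappa$, then at least $\delta n/4$ indices $j$ satisfy $\kappa/j\le1/(2+\delta)$. Each of these contributes $1-\Omega(\delta^2)$, so $\log_2|\mathcal H|\le n-\Omega(\delta^3n)$.

(3) By (1) of Section 2, sets with margin are cut out by quadratic polynomials, so $\mathrm{vc}(d,\gamma)=O(d^2)$. Combine this with part 1 and $V=\Theta(1+\gamma^{-2})$. ∎

**Low stretch.** The ellipsoid $\{s_S\ge1\}$ is also a low-stretch separator in the sense of [2]. For $x$ in it and $v\in H$, Cauchy–Schwarz and (3) give
$$\langle v,\bar x\rangle^2\le v^\top Q^{-1}v\le\mu\max_{i\text{ positive}}\langle v,\bar x_i\rangle^2.$$
Hence it lies in the $\sqrt\mu$-dilate of the minimum-volume ellipsoid of the positives. For $\gamma\le1$ its stretch is $O(\sqrt{d/\gamma})$, compared with $O(d^2/\gamma^3)$ in [2].

## 6 Approximate recovery of all clusters

The two errors in (2) have different costs. A point that no ellipsoid claims is visibly unassigned, and can wait for another round. Only false positives are permanent. We exploit this with rounds of sampling and removal, as in [2].

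> **Algorithm 2:** PEEL$(X,k,\gamma,\varepsilon)$
>
> 1. Let $U_0=X$ and $T=\lceil\log_4(2/\varepsilon)\rceil$.
> 2. For $t=0,\dots,T-1$, as long as $U_t\ne\emptyset$:
>    - Draw and label $m_t=\lceil4kD\max\{\alpha,\ \beta2^{-t}/\varepsilon\}\rceil$ independent uniform points of $U_t$.
>    - For each cluster $C_j$, compute its half-margin separator $E_j$ from these points.
>    - Assign each point of $U_t\cap\bigcup_jE_j$ to some $j$ whose ellipsoid contains it.
>    - Let $U_{t+1}=U_t\setminus\bigcup_jE_j$.
> 3. Assign the remaining points arbitrarily.

To label the samples, we keep one representative of each cluster found so far. Before labeling a sample, we compute the separators of the earlier samples of the same round. If one of them contains the new point, we query its cluster first. If that query fails, or if no separator contains the point, we try the remaining representatives.

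We now prove the upper bound in Theorem 3.

**Error of PEEL.** Condition on $U_t$, and apply (2) to the uniform distribution on it. A point survives the round only if it lies in some $C_j\setminus E_j$. The expected surviving fraction is thus at most $k\alpha D/m_t\le1/4$, and so $\mathbb E|U_t|\le4^{-t}|X|$.

A point is misassigned only if it lies in some $E_j\setminus C_j$. The expected fraction of such points in $U_t$ is at most $k\beta D/m_t\le2^t\varepsilon/4$. Therefore
$$\mathbb E\,\Delta(\widehat{\mathcal C},\mathcal C)\le\sum_{t\ge0}4^{-t}\,\frac{2^t\varepsilon}4+4^{-T}\le\varepsilon.$$

**Query cost of PEEL.** Let $K=2k\alpha D$. By (2) and $\beta\le\alpha$, the $i$-th sample of a round is labeled with one query, except with probability at most $K/i$. It never costs more than $k$ queries. The expected cost of round $t$ is thus at most
$$m_t+k\sum_{i\le m_t}\min\{1,K/i\}\le m_t+kK\big(1+\ln(m_t/K)\big).$$
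We have $K\le m_t\le3K/\varepsilon$ and $\sum_tm_t\le8\beta kD/\varepsilon+3KT$. Summing over the rounds gives the stated bound. ∎

## 7 Lower bounds

Gaussian points turn out to be extremal for every cluster size, as the next theorem shows.

**Theorem 4.**

1. Let $a,b\ge1$. If $X\subset\mathbb R^d$ has $a+b$ points and all its subsets of size $a$ have margin $\gamma$, then
$$\frac\alpha a+\frac\beta b\ge\frac1D.$$
2. Fix $\gamma,A,B,N>0$ with $\alpha/A+\beta/B>1$. Let $X$ consist of at most $Nd$ independent standard Gaussian points of $\mathbb R^d$. With probability $1-o(1)$ as $d\to\infty$, the following holds for all disjoint $I,J\subseteq X$ with $|I|\le Ad$ and $|J|\le Bd$: some PSD matrix $W$ satisfies $x^\top Wx\le1$ on $I$ and $x^\top Wx>\lambda^2$ on $J$.

The proof is in Appendix B.1. For a single pair $(I,J)$, we project onto the directions in which $J$ has much larger empirical variance than $I$. The difficulty is to handle all pairs together. Gaussian isoperimetry shows that each pair has only a bounded number of badly placed points, and we repair these by a change of bounded rank.

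*Proof of the lower bounds in Theorem 1(1), Theorem 1(2) and Theorem 2.* Let $\rho<\rho'<V$, and take $\lfloor\rho d\rfloor$ Gaussian points. If $A+B=\rho'$, Cauchy–Schwarz gives $\alpha/A+\beta/B\ge V/\rho'>1$. Finitely many such pairs $(A,B)$ cover all splits of $X$: let $A$ range over the multiples of $(\rho'-\rho)/2$ in $(0,\rho')$. By Theorem 4, $\mathrm{vc}(d,\gamma)\ge\lfloor\rho d\rfloor$ for large $d$.

Next let $\rho<A=B<\alpha+\beta$, and take $n=\lfloor2\rho d\rfloor$ Gaussian points. A fraction $1-o(1)$ of the labelings have at most $Ad$ points in each class. By Theorem 4, with high probability all of these have margin $\gamma$. This completes Theorem 1(2).

On the same points, under a uniformly random labeling, any rule makes $n/2$ expected leave-one-out mistakes. The labelings without margin contribute $o(n)$ to this expectation. Hence some labeling with margin $\gamma$ causes at least $(\rho-o(1))d$ expected mistakes. Letting $\rho\to\alpha+\beta$ completes Theorem 2. ∎

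Two lower bounds remain. Theorem 1(3) allows $\gamma$ to shrink with $d$ and needs a different construction, given in Appendix B.2. For Theorem 3, we use Theorem 4 to hide a cluster of $\beta d$ points in a Gaussian cloud of $\Theta(\beta d/\varepsilon)$ points. The geometry then says nothing about where the hidden points are. The details are in Appendix B.3.

## 8 Conclusions

A fixed margin reduces the capacity of ellipsoids from quadratic to linear in the dimension, however they are rotated, scaled or centered. One convex program and one random construction determine the constants. Three questions remain.

**Q1:** For $\gamma$ of order $d^{-1/2}$, we know the capacity only up to a constant factor. What is its exact asymptotic form?

**Q2:** What is the optimal constant in the leading term of Theorem 3?

**Q3:** Can an efficient learner keep a bound linear in $d$ when a small fraction of the points violate the margin arbitrarily?

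## A Ancillary results

**A.1 Ratio of two sample covariances** ([19]; [20, Chapter 4]). Let $G_+\in\mathbb R^{a\times d}$ and $G_-\in\mathbb R^{b\times d}$ be independent standard Gaussian matrices. Set $\Sigma_+=G_+^\top G_+/a$ and $\Sigma_-=G_-^\top G_-/b$. Suppose $d/a\to y\in(0,1)$ and $d/b\to y'\in(0,\infty)$. Then the empirical distribution of the eigenvalues of $\Sigma_+^{-1}\Sigma_-$ converges weakly, in probability, to a deterministic law. The largest point of its support is $\Lambda^2$, where
$$\Lambda=\frac{1+\sqrt{y+y'-yy'}}{1-y}.$$

**A.2 Concentration** ([21]). Let $G$ be a standard Gaussian vector.

- (a) If $f$ is 1-Lipschitz, then $\Pr(f(G)>\mathbb Ef(G)+t)\le e^{-t^2/2}$.
- (b) If $\Pr(G\in\mathcal E)\ge1/2$, then $\Pr(\operatorname{dist}(G,\mathcal E)>t)\le e^{-t^2/2}$.
- (c) If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $f\ge0$ is $L$-Lipschitz, then $\Pr\big(|f(u)-\sqrt{\mathbb Ef(u)^2}|>t\big)\le2e^{-\Omega(mt^2/L^2)}$.

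**A.3 Extreme singular values** ([22]). A standard Gaussian $p\times q$ matrix $G$ has $\mathbb E\|G\|\le\sqrt p+\sqrt q$. With probability at least $1-2e^{-t^2/2}$, all unit vectors $v$ satisfy
$$\sqrt p-\sqrt q-t\le|Gv|\le\sqrt p+\sqrt q+t.$$

## B Supplementary material for Section 7

### B.1 Proof of Theorem 4

**Part 1.** Delete one point of $X$ to obtain $Y$. All subsets of $Y$ of size $a$ or $a-1$ have margin $\gamma$ in $Y$. Choose uniformly a set $I\subset Y$ of size $a-1$ and a point $x\in Y\setminus I$. Let $S$ be the set $Y\setminus\{x\}$ with positives $I$, and let $\pi=\Pr(x\in E_S)$.

Given $I\cup\{x\}$, the point $x$ is uniform among its $a$ members. Theorem 2 for this cluster gives $1-\pi\le\alpha D/a$. Given $I$, the point $x$ is uniform among its $b$ non-members. Theorem 2 for the cluster $I$ gives $\pi\le\beta D/b$. Add the two inequalities.

**Part 2.** Replacing $A$ by $\max\{A,\alpha\}$ preserves the hypothesis, so assume $A>1$. By adding points, we may assume $N\ge A+B$ and $X=\{x_1,\dots,x_n\}$ with $n=\lfloor Nd\rfloor$. It suffices to treat index sets of sizes $|I|=a=\lfloor Ad\rfloor$ and $|J|=b=\lfloor Bd\rfloor$. All constants below depend only on $\gamma,A,B,N$.

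Put $y=1/A$ and $y'=1/B$. The hypothesis reads
$$(1-y)\lambda^2-2\lambda+1-y'<0.$$
The larger root of this quadratic in $\lambda$ is the number $\Lambda$ of A.1. Hence we can fix $\lambda_1\in(\lambda,\Lambda)$.

*Step 1: one pair.* Fix $I$ and $J$, and let $G_+$ and $G_-$ have the corresponding points as rows. Let $T$ be the span of the eigenvectors of $\Sigma_+^{-1}\Sigma_-$ with eigenvalue at least $\lambda_1^2$. These can be chosen $\Sigma_+$-orthogonal, so $v^\top\Sigma_-v\ge\lambda_1^2\,v^\top\Sigma_+v$ for all $v\in T$. By A.1 and A.3, there is a constant $c\in(0,1)$ such that, with probability $1-o(1)$,
$$\dim T\ge cd,\qquad\Sigma_+\succeq c\,\mathrm{Id},\qquad\|\Sigma_\pm\|\le1/c.$$
On this event, define $R>0$ by $R^2d=\operatorname{tr}(P_T\Sigma_+)$. Then $R\in[c,1/c]$ and $\operatorname{tr}(P_T\Sigma_-)\ge\lambda_1^2R^2d$. Fix $\delta>0$ so small that
$$\lambda_1R-3\delta>\lambda(R+3\delta)\quad\text{for all }R\ge c.\tag{4}$$

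Multiply $G_+$ and $G_-$ on the left by independent Haar orthogonal matrices. This preserves their joint law and leaves $\Sigma_\pm$ and $T$ unchanged. Each new row indexed by $I$ has the form $G_+^\top u$, with $u$ uniform on the unit sphere of $\mathbb R^a$. The function $u\mapsto|P_TG_+^\top u|$ is $\sqrt{a/c}$-Lipschitz and has second moment $\operatorname{tr}(P_T\Sigma_+)$. The analogous statements hold for $J$. By A.2(c) and a union bound over the rows, with probability $1-o(1)$,
$$|P_Tx_i|\le(R+\delta)\sqrt d\quad(i\in I),\qquad|P_Tx_j|\ge(\lambda_1R-\delta)\sqrt d\quad(j\in J).\tag{5}$$
Let $\mathcal E_{I,J}\subseteq\mathbb R^{nd}$ be the set of configurations that satisfy (5) for some subspace $T$ and some $R\in[c,1/c]$. This set is closed, and for large $d$ it has Gaussian measure at least $1/2$.

*Step 2: all pairs, with few exceptions.* By A.2(b), the configuration $(x_1,\dots,x_n)$ is within distance $2\sqrt n$ of $\mathcal E_{I,J}$, except with probability $e^{-2n}$. There are at most $3^n$ pairs, so with probability $1-o(1)$ this holds for all of them.

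A displacement of total length $2\sqrt n$ moves at most $m=4N/\delta^2$ points by more than $\delta\sqrt d$. Thus every pair $(I,J)$ has a subspace $T$ and an $R\in[c,1/c]$ such that
$$|P_Tx_i|\le(R+2\delta)\sqrt d\quad(i\in I),\qquad|P_Tx_j|\ge(\lambda_1R-2\delta)\sqrt d\quad(j\in J),\tag{6}$$
with at most $m$ exceptional indices. Note that $m$ does not depend on $d$.

*Step 3: repairing the exceptions.* Let $N'=(\sqrt N+2)^2$. By standard Gaussian tail bounds and A.3, with probability $1-o(1)$ we also have
$$|x_i|^2\ge\frac d2,\qquad|\langle x_i,x_j\rangle|\le d^{2/3}\quad(i\ne j),\qquad\sum_{i=1}^n\langle v,x_i\rangle^2\le N'd\,|v|^2\quad\text{for all }v.\tag{7}$$
The rest of the argument is deterministic.

Fix $(I,J)$, with $T$ and $R$ as in (6). Let $T'$ consist of the vectors of $T$ that are orthogonal to all exceptional points of $I$. Then $|P_{T'}x_i|\le(R+2\delta)\sqrt d$ for *every* $i\in I$.

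The orthogonal complement $T''$ of $T'$ in $T$ has dimension at most $m$. By (7), $\sum_j|P_{T''}x_j|^2\le mN'd$. Hence at most $mN'/\delta^2$ points have $|P_{T''}x_j|>\delta\sqrt d$. It follows that $|P_{T'}x_j|\ge(\lambda_1R-3\delta)\sqrt d$ for all $j\in J\setminus F$, where $F\subseteq J$ has size at most $m+mN'/\delta^2$. Define
$$W=P_{T'}+\frac{4\lambda_1^2R^2}{d}\sum_{j\in F}x_jx_j^\top.$$
For $j\in F$, (7) gives $x_j^\top Wx_j\ge\lambda_1^2R^2d$. So $x_j^\top Wx_j\ge(\lambda_1R-3\delta)^2d$ for all $j\in J$. For $i\in I$ and large $d$, (7) gives
$$x_i^\top Wx_i\le(R+2\delta)^2d+O(d^{1/3})\le(R+3\delta)^2d.$$
By (4), the matrix $W/((R+3\delta)^2d)$ has the required properties. ∎

### B.2 The lower bound in Theorem 1(3)

Any $0/1$ labeling of the vertices of a simplex extends to an affine function. Squaring this function shows that $\mathrm{vc}(d,\gamma)\ge d+1$. It therefore suffices to prove the following for large $m=\lfloor d/2\rfloor$:
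$$\mathrm{vc}(d,\gamma)\ge mt\quad\text{for all integers }1\le t\le\min\{m/1000,\ (150\gamma)^{-2}\}.$$
We first construct subspaces that no low-dimensional subspace can approach too often.

**Lemma 3.** For large $m$ and $1\le t\le m/1000$, there are $t$-dimensional subspaces $F_1,\dots,F_m\subseteq\mathbb R^m$ with the following property. For every subspace $L$, at most $256\dim L$ of the $F_j$ contain a unit vector $v$ with $|P_Lv|>1/2$.

*Proof.* Let $F_j$ be the column span of $\Gamma_j$, where $\Gamma_1,\dots,\Gamma_m$ are independent standard Gaussian $m\times t$ matrices. By A.3, with probability $1-o(1)$ all their singular values are at least $0.9\sqrt m$. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^t$, with $|\mathcal N|\le5^t$.

Fix $\ell\in[m]$, a set $J\subseteq[m]$ of size $s\ge1$, and vectors $u_j\in\mathcal N$ for $j\in J$. The matrix $M$ with columns $\Gamma_ju_j$ is standard Gaussian. The function $\max_{\dim L=\ell}\|P_LM\|_F$ is 1-Lipschitz in $M$, and it is at most $\sqrt\ell\,\|M\|$. By A.2(a) and A.3,
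$$\max_{\dim L=\ell}\|P_LM\|_F\le2\sqrt{\ell m}+0.1\sqrt{sm},\tag{8}$$
except with probability $e^{-sm/200}$. Over all choices, the failure probability is at most $m\sum_{s\ge1}(m5^te^{-m/200})^s=o(1)$.

Now let $\dim L=\ell$, and let $J$ index the subspaces $F_j$ that contain a vector as in the statement. For each $j\in J$ we have $\|P_L\Gamma_j\|>0.45\sqrt m$. Hence some $u_j\in\mathcal N$ has $|P_L\Gamma_ju_j|>0.225\sqrt m$. With $s=|J|$, (8) gives $0.225\sqrt s\le2\sqrt\ell+0.1\sqrt s$, that is, $s\le256\ell$. ∎

Let $g_{j1},\dots,g_{jt}$ be an orthonormal basis of $F_j$. Our $mt$ points are $x_{jl}=(e_j,g_{jl})\in\mathbb R^{2m}$. Fix any signs $\sigma_{jl}$, and let $\eta=1/(300\sqrt t)$. We claim that some $m\times m$ matrix $Z$, with rows $Z_j$ and $\|Z\|\le1$, satisfies
$$\sigma_{jl}\langle Z_j,g_{jl}\rangle\ge\eta\quad\text{for all }j,l.\tag{9}$$

By the minimax theorem, it suffices to satisfy (9) on average under an arbitrary probability vector $(p_{jl})$. Let $r_j=\sum_lp_{jl}\sigma_{jl}g_{jl}\in F_j$. By Cauchy–Schwarz, $\sum_j|r_j|\ge1/\sqrt t$.

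Scan the nonzero $r_j$ in order of decreasing norm. Keep $r_j$ if its distance from the span of the vectors already kept is at least $\frac{\sqrt3}2|r_j|$. Suppose that $\ell$ of the first $s$ vectors are kept, and let $L$ be their span. All $s$ vectors satisfy $|P_Lr_j|>|r_j|/2$, so $s\le256\ell$ by Lemma 3. Summation by parts then shows that the kept vectors carry at least $1/256$ of $\sum_j|r_j|$.

For kept $j$, let $Z_j$ be the Gram–Schmidt unit vector of $r_j$. For the other $j$, let $Z_j=0$. The nonzero rows are orthonormal, so $\|Z\|\le1$, and
$$\sum_{j,l}p_{jl}\sigma_{jl}\langle Z_j,g_{jl}\rangle=\sum_j\langle Z_j,r_j\rangle\ge\frac{\sqrt3}{512\sqrt t}\ge\eta.$$
This proves the claim.

With $Z$ as in (9), the matrix
$$W=\begin{pmatrix}\mathrm{Id}&-Z\\-Z^\top&\mathrm{Id}\end{pmatrix}$$
is PSD, and $x_{jl}^\top Wx_{jl}=2-2\langle Z_j,g_{jl}\rangle$. This value is at most $2-2\eta$ if $\sigma_{jl}=+1$, and at least $2+2\eta$ otherwise. Since $(1+\eta)/(1-\eta)>1+2\eta\ge1+\gamma$, the positive points have margin $\gamma$. ∎

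### B.3 The lower bound in Theorem 3

**The instance.** Let $b=\lfloor\beta d\rfloor$, $\ell=\lfloor1/(8\varepsilon)\rfloor\ge125$ and $N=\beta\ell$. Apply Theorem 4(2) with $(A,B)=(N,\beta)$ and with $(A,B)=(\beta,N)$. For large $d$ we obtain a set $Y$ of $b\ell$ points in which every subset of size $b$, and its complement, have margin $\gamma$.

The margin inequalities are strict, so the finitely many matrices $W$ involved can be taken positive definite. Let $X$ consist of $\lfloor k/2\rfloor$ translates of $Y$, far enough apart that all these margins persist in $X$.

Divide each translate into $b$ blocks of $\ell$ points, and let $M=\lfloor k/2\rfloor b$ be the total number of blocks. In each block, independently mark one uniformly random point. Each translate forms two clusters, its marked points and its unmarked points. The resulting clustering has margin $\gamma$. Let $J$ be the set of all marked points.

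**A good output locates most marked points.** Consider an algorithm with expected error at most $\varepsilon$, and let $q$ be its expected number of queries on this distribution. Let $\widehat J$ be the union of the output clusters of size at most $2b$. Then $|\widehat J|\le2bk\le6M$.

Suppose a marked cluster $C$ is matched to an output cluster $\widehat C$. If $|\widehat C|\le2b$, then $C\setminus\widehat J\subseteq C\setminus\widehat C$. Otherwise $|C\,\triangle\,\widehat C|\ge b=|C|$. In both cases $|C\setminus\widehat J|\le|C\,\triangle\,\widehat C|$. Summing over the marked clusters gives
$$\mathbb E|J\setminus\widehat J|\le2\varepsilon M\ell\le M/4.$$

**Locating them is expensive.** Call a point *inspected* when it first appears in a query or, after the last query, in a fixed enumeration of $\widehat J$. The expected number of inspected points is at most $2q+6M$. Let $p_h$ be the probability that the marked point of block $h$ is inspected. By the previous paragraph, $\sum_hp_h\ge3M/4$.

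Condition on the algorithm's coins and on the marks outside block $h$. Until the marked point of block $h$ is inspected, no answer depends on its position. The points of the block are therefore inspected in a fixed order up to that moment. The marked point is among the first $\lfloor\ell/2\rfloor$ of them with probability at most $1/2$. So with probability at least $p_h-1/2$, more than $\ell/2$ points of the block are inspected. Summing over the blocks,
$$2q+6M\ge\frac\ell2\sum_h\Big(p_h-\frac12\Big)\ge\frac{M\ell}8.$$
Since $\ell\ge125$, this gives $q\ge M\ell/32=\Omega(\beta kd/\varepsilon)$. Some instance in the support of the distribution requires at least this many queries in expectation. ∎
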